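# How many groups are enough: smooth demand systems through positive network effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which demand systems can arise when $n$ identical firms cover a market and consumers care only about prices and positive network effects. On any compact convex set of prices, every smooth system of positive market shares that depends only on price differences is produced by a continuous selection of regular, hence locally unique, consumer equilibria. With nonlinear network effects allowed, the least number of consumer groups that always suffices is exactly $\max\{3,n\}$. It is exactly $\max\{3,n-1\}$ when the goods are substitutes. With linear network effects, $n+1$ groups produce every affine system, while fewer than $n$ produce almost none. Consequently, a pure price equilibrium of a covered differentiated market, with positive prices and locally smooth positive demand, is also a subgame-perfect outcome of a market without differentiation.

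## 1 Introduction

Positive margins and a gradual response of sales to prices are usually read as evidence that products differ. Soeiro and Pinto (2023) showed that this reading can fail. In their duopoly the goods are identical and all network effects are positive. Yet two groups of consumers can interact so that demand slopes down and both firms profit.

How much of demand theory can be recovered this way, and with how many groups? In this note we answer both questions for smooth demand in covered markets, on compact sets of prices. Positive network effects place no restriction on such demand. A bound on the number of groups does, and we find the exact number at which the restrictions disappear.

### 1.1 Motivation

Since Hotelling (1929), the standard route to a smooth demand system has been a distribution of tastes over the firms' products. Network effects offer another route. Firms post prices, consumers play a coordination game, and demand is read off a selection of equilibria of that game. Becker (1991) proposed an explanation of this kind for the unequal fortunes of similar restaurants. Banerji and Dutta (2009) and Aoyagi (2018) study price competition when the consumers form a network.

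An observer of prices and sales might hope to tell the two routes apart. One might expect network effects to leave some trace, such as symmetry between firms, a particular curvature, or a pattern in the cross-price effects. Whether they must is a question about the range of the model.

### 1.2 The two-group solution and its limitations

Soeiro and Pinto (2023) take two firms, two groups of equal size, and linear network effects with an invertible interaction matrix. When both groups split between the firms, demand is affine near equal prices, and they characterize when its slope is negative. That demand is symmetric, and so are the equilibrium prices it supports.

Soeiro and Pinto (2021) allow any number of groups and nonlinear network effects, again with two firms. They compute the slope and curvature of demand at a given split and derive conditions for a local price equilibrium. Both papers go from a given interaction structure to its demand. We take the demand as given and look for the interaction structure.

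### 1.3 The inverse approach

The question is modeled on the theorem of Sonnenschein (1973), Mantel (1974) and Debreu (1974). On a compact set of positive prices, any continuous function satisfying homogeneity and Walras' law is the excess demand of an economy with as many consumers as goods. Diewert (1977) and Geanakoplos and Polemarchakis (1980) study the restrictions that appear with fewer consumers, and Chiappori and Ekeland (2009) survey the subject. Unrestricted consumption externalities are also known to have little empirical content (see Deb, 2009).

Those results draw their freedom from tastes for different goods. That freedom is absent here: consumers have no taste for any firm, all have the same price sensitivity, and all externalities are positive. The construction therefore has to be different. We obtain the following numbers.

| Demand systems | Network effects | Least number of groups that always suffices |
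|---|---|---|
| all smooth systems | smooth | $\max\{3,n\}$ |
| smooth systems of substitutes | smooth | $\max\{3,n-1\}$ |
| affine systems | linear | $n$ or $n+1$ |

The idea is that the composition of a firm's clientele can record the prices of its rivals. Indifference of the groups forces the records at all firms to agree, and this determines the sales of each firm. With too few groups there is no room for the record.

Section 2 contains the model and the results, and Section 3 discusses them. The longer proofs are in the appendices.

## 2 Main results

### 2.1 Groups, selections and demand systems

There are $n\ge2$ firms without costs, and groups $i=0,\dots,g-1$ of masses $m_i>0$ adding up to one. Every consumer buys one unit. The *clientele* of firm $j$ is the vector $x^j\in\mathbb R^g_{\ge0}$ of the masses that choose it, so $\sum_jx^j=m$. Its demand is $d(x^j)$, where $d(x)=\sum_ix_i$. A member of group $i$ values firm $j$ at
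$$v_i(j)=-p^j+f_i(x^j).$$
The map $f:\mathbb R^g\to\mathbb R^g$ is smooth ($C^\infty$), has $f(0)=0$, and has nonnegative partial derivatives on the box $[0,m]$. It is the same for every firm.

We call $(f,m)$ a *game*. It is *strictly positive* if all these partial derivatives are positive, and *linear* if $f(x)=Mx$. Up to normalization, the model of Soeiro and Pinto (2023) is the linear case with $n=g=2$ and equal masses.

A profile $x=(x^1,\dots,x^n)$ is a *consumer equilibrium* at $p$ if, for some $u\in\mathbb R^g$, we have $f_i(x^j)-p^j\le u_i$, with equality on the support $S=\{(i,j):x_i^j>0\}$. In particular, the unknowns $(x_i^j)_{(i,j)\in S}$ and $u$ solve the square system
$$f_i(x^j)-u_i=p^j\quad\text{for }(i,j)\in S,\qquad\sum_jx^j=m.\tag{1}$$

The equilibrium is *regular* if the inequalities off $S$ are strict and the Jacobian of (1) in these unknowns is invertible. The implicit function theorem then gives, for all nearby prices, a unique nearby equilibrium. It has the same support and depends smoothly on $p$. For two linear groups that both split between two firms, regularity is the assumption $\det M\neq0$ of Soeiro and Pinto (2023).

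Only price differences matter to consumers. We therefore work in $V=\mathbb R^n/\mathbb R\mathbf 1$, which we identify with $\{p:\sum_jp^j=0\}$.

**Definition 1.** A *demand system* is a smooth map $D:\Omega\to\mathbb R^n_{>0}$ with $\sum_jD^j=1$, where $\Omega\subseteq V$ is open and convex. It is a *system of substitutes* if $\partial D^j/\partial p^j<0$ and $\partial D^j/\partial p^l\ge0$ for $l\ne j$.

Throughout, $K$ denotes a compact convex subset of $\Omega$ with nonempty interior.

**Definition 2.** A game *generates* $D$ on $K$ if there is a continuous selection $x(p)$, $p\in K$, of regular consumer equilibria with $d(x^j(p))=D^j(p)$ for all $j$. We say that $g$ groups are *enough* for a class of demand systems if, for every $D$ in the class and every $K$, some game with at most $g$ groups generates $D$ on $K$.

For substitutes, such a selection is differentiable and has negative marginal demand. It is what Soeiro and Pinto (2023) call a Hotelling selection.

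### 2.2 Results

**Theorem 1.** *Let $n\ge2$. The least number of groups that is enough is*

1. *$\max\{3,n\}$ for the class of all demand systems;*
2. *$\max\{3,n-1\}$ for the class of systems of substitutes.*

*These numbers are attained by strictly positive games with $f_i=f_0+\tau h_i$, where $\tau>0$ can be made arbitrarily small while $m$, $f_0$ and the $h_i$ stay fixed.*

We start with the construction. It is easier to work first with quantities that may be negative and with functions that may depend on the firm.

**Definition 3.** A *frame of size $r$* for $D$ on $K$ consists of three objects for each firm $j$:

- a linear map $Y_j:V\to\mathbb R^r$, for which we write $s^j(p)=(D^j(p),Y_jp)$;
- a vector $b_j\in\mathbb R^r_{>0}$;
- a smooth map $H^j$ from a neighborhood of $s^j(K)$ in $\mathbb R\times\mathbb R^r$ to $\mathbb R^r$.

They must satisfy the following conditions at every $p\in K$.

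**(F1)** $\sum_jY_j=0$.

**(F2)** Neither $b_j\cdot Y_jp-p^j$ nor $H^j(s^j(p))$ depends on $j$.

**(F3)** Suppose the vectors $(\theta_j,\eta_j)\in\mathbb R\times\mathbb R^r$ sum to zero, and neither $b_j\cdot\eta_j$ nor the derivative of $H^j$ at $s^j(p)$ in the direction $(\theta_j,\eta_j)$ depends on $j$. Then all $(\theta_j,\eta_j)$ are zero.

**Lemma 1.** *If $D$ has a frame of size $r\geq1$ on $K$, then a strictly positive game with $\max\{r,2\}+1$ groups generates $D$ on $K$. It has the form stated in Theorem 1, and $\min_if_i(m)$ can be made as large as desired.*

*Proof.* If $r=1$, replace $Y_j$ by $(Y_j,0)$, $b_j$ by $(b_j,1)$, and $H^j(d,y)$ by $(H^j(d,y),y')$, where $y'$ is the new coordinate. In (F3) the new coordinates of the $\eta_j$ are then equal and sum to zero, so they vanish. This gives a frame of size 2, and we may assume $r\ge2$.

*The selection.* Take $R>|(Y_jp)_i-D^j(p)|$ for all $i,j$ and $p\in K$. Let
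$$c^j=3R\,(j,\;n+1-j,\;1,\dots,1)\in\mathbb R^r,$$
and define
$$x_i^j(p)=\varepsilon\big(c_i^j+(Y_jp)_i-D^j(p)\big)\quad(1\le i\le r),\qquad x_0^j(p)=D^j(p)-\sum_{i\ge1}x_i^j(p).$$
Fix $\varepsilon>0$ so small that all these numbers are positive on $K$. By (F1), $m=\sum_jx^j(p)$ does not depend on $p$.

Put $y_i^j(x)=x_i/\varepsilon+d(x)-c_i^j$. The affine maps $x\mapsto(d(x),y^j(x))$ are invertible and share one linear part. They send $x^j(p)$ to $s^j(p)$.

*Network effects for each firm.* Let
$$F_0^j(x)=b_j\cdot y^j(x),\qquad F_i^j(x)=F_0^j(x)+\tau H_i^j\big(d(x),y^j(x)\big)\quad(1\le i\le r),$$
where $H^j$ is extended to the whole space using a cutoff equal to one near $s^j(K)$. All partial derivatives of the $F_0^j$ are positive constants, say at least $2\beta>0$. Hence there is $\tau_0>0$ such that, for $0<\tau\le\tau_0$, all partial derivatives of the $F_i^j$ are at least $\beta$ on $[0,m]$.

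*Removing the dependence on the firm.* Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-2R]$ and to $1$ on $[-R,\infty)$. Set
$$\chi_j(x)=\chi(x_1/\varepsilon-c_1^j)\,\chi(x_2/\varepsilon-c_2^j).$$
Then $\chi_j=1$ near $x^j(K)$. Near $x^l(K)$, the first factor vanishes if $l<j$ and the second vanishes if $l>j$. Define
$$f_i(x)=\beta d(x)+\sum_j\chi_j(x)\big[C+F_i^j(x)-\beta d(x)\big],$$
with $C$ so large that the brackets are positive on $[0,m]$ for all $0<\tau\le\tau_0$.

On $[0,m]$, each term of the sum is a product of nonnegative nondecreasing functions. So every partial derivative of $f_i$ is at least $\beta$. Since $\chi_j(0)=0$, we have $f(0)=0$. Since $\chi_j(m)=1$, the value $f_i(m)$ grows without bound with $C$. The form $f_i=f_0+\tau h_i$ is clear.

*Equilibrium and regularity.* Near $x^j(K)$ we have $f_i=C+F_i^j$. By (F2), every group is indifferent among all firms at $x(p)$, so $x(p)$ is an equilibrium with full support. In the coordinates $(d,y^j)$, a vector in the kernel of the Jacobian of (1) satisfies the hypotheses of (F3), because $\tau\neq0$. The kernel is therefore trivial. ∎

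**Lemma 2.** *Every demand system has a frame of size $n-1$ on every $K$. If $n\ge4$, every system of substitutes has a frame of size $n-2$ on every $K$.*

*Proof.* We prove the first statement here and the second in Appendix A. With indices modulo $n$, let
$$Y_jp=-(p^{j+1},\dots,p^{j+n-1}),\qquad b_j=(1,\dots,1).$$
Since $\sum_jp^j=0$, each $Y_j$ is invertible, $\sum_jY_j=0$, and $b_j\cdot Y_jp=p^j$.

Take $w_1,\dots,w_n\in\mathbb R^{n-1}$ whose only linear relation, up to scale, is $\sum_jw_j=0$. Let $a_j=\rho Y_j^{-1}w_j$, with $\rho>0$ so small that $\nabla D^j\cdot a_j<1$ on $K$. Define
$$H^j(d,y)=Y_j^{-1}y+\big(d-D^j(Y_j^{-1}y)\big)a_j,$$
with values in $V\cong\mathbb R^{n-1}$. Then $H^j(s^j(p))=p$, which gives (F2).

For (F3), write $\eta_j=Y_j\zeta_j$ and $t_j=\theta_j-\nabla D^j\cdot\zeta_j$. The derivative of $H^j$ is $\zeta_j+t_ja_j$, which by hypothesis is a common vector $\zeta$. Hence
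$$0=\sum_jY_j\zeta_j=-\rho\sum_jt_jw_j,$$
so all $t_j$ equal one number $t$. Since $\sum_j\nabla D^j=0$,
$$0=\sum_j\theta_j=t\sum_j(1-\nabla D^j\cdot a_j).$$
Thus $t=0$ and $\zeta_j=\zeta$ for all $j$. Finally, $b_j\cdot\eta_j$ is the $j$th coordinate of $\zeta$ and does not depend on $j$. So $\zeta=0$. ∎

We turn to the lower bounds. Two groups fail even in a duopoly. Because the firms are identical, each selection has a mirror image, and with two groups the two cannot always avoid each other.

**Proposition 1.** *For every $n\ge2$, there are a system of substitutes $D$ on $V$ and a ball $K$ such that no game with at most two groups generates $D$ on $K$.*

*Proof.* Let $\Lambda^j(p)=e^{-p^j}/\sum_le^{-p^l}$ be logit demand, and let $\pi$ exchange firms 1 and 2. Take a closed ball $B\subset V$, with center $p^\circ$ and radius $\rho$, disjoint from $\pi B$. Take a smooth compactly supported function $\varphi$ equal to $1$ on $B$ and to $0$ on $\pi B$. Fix $\varepsilon>0$ so small that
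$$D(p)=\Lambda(p)+\varepsilon\varphi(p)(p-p^\circ)$$
is a system of substitutes. Choose $\delta>0$ with $8\delta\le\varepsilon\rho$, and with $D^j,\Lambda^j>2\delta$ on $B$ for all $j$. Let $K$ be a ball centered at $0$ that contains $B$ and a point $\hat p$ with $\hat p^1<\hat p^2$ and $D^1(\hat p)>1-\delta$.

Suppose a selection $x$ generates $D$ on $K$ with at most two groups.

*One group is small.* At $\hat p$, firm 2 has customers although it charges more than firm 1. So $f_i(x^2)>f_i(x^1)$ for some $i$, and monotonicity gives $x_k^2>x_k^1$ for some group $k$. Both $x_k^2$ and $\sum_{j\neq1}x_k^j$ are below $\delta$. Hence $m_k<2\delta<1$. There are therefore exactly two groups. Label the small one 1 and the other 0.

*The mirror selection.* The profile $\tilde x^j(p)=x^{\pi(j)}(\pi p)$ is also a continuous selection of regular equilibria on $K$. On $B$ its demand is $\Lambda$. Let $\Delta_i(p)=(x_i^j(p)-\tilde x_i^j(p))_j\in V$. On $B$,
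$$\Delta_0(p)+\Delta_1(p)=\varepsilon(p-p^\circ),\qquad|\Delta_1(p)|\le2m_1<4\delta.$$
The map $p\mapsto p^\circ+2\Delta_1(p)/\varepsilon$ sends $B$ to itself. By Brouwer's theorem it has a fixed point $p$, and there $\Delta_0(p)=\Delta_1(p)$. So at this $p$,
$$x^j-\tilde x^j=t_j\,(1,1)\quad\text{for all }j,\qquad\sum_jt_j=0.$$

*The contradiction.* If all $t_j$ vanish, local uniqueness makes $x$ and $\tilde x$ agree near $p$. This is impossible, since their demands agree at only one point of $B$.

Otherwise, take $j,l$ with $t_j>0>t_l$. In both profiles every firm's demand exceeds $m_1$, so group 0 buys from every firm. Its indifference gives
$$f_0(x^j)-f_0(\tilde x^j)=f_0(x^l)-f_0(\tilde x^l).$$
The left side is nonnegative and the right side is nonpositive, so both vanish. By monotonicity, $f_0$ is constant on the segments from $x^j$ to $\tilde x^j$ and from $x^l$ to $\tilde x^l$. These have direction $(1,1)$ and the partial derivatives are nonnegative, so $\nabla f_0(x^j)=\nabla f_0(x^l)=0$. Rows $(0,j)$ and $(0,l)$ of the Jacobian of (1) then coincide, contradicting regularity. ∎

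With many firms there is a second obstruction, which is local.

**Proposition 2.**

1. *Let $n\ge3$ and let $s$ be large enough in terms of $n$. There is a Lebesgue null set of polynomial maps $V\to V$ of degree at most $s$, without constant term, with the following property. If a game with at most $n-2$ groups generates $D$ near $p^\circ$, then the Taylor polynomial of order $s$ of $p\mapsto D(p^\circ+p)-D(p^\circ)$ lies in this set.*
2. *For every $n\geq2$, some polynomial demand system is not generated on any neighborhood of $0$ by a game with at most $n-1$ groups.*

The proof is in Appendix B. It counts Taylor coefficients, a method that goes back to Hilbert's (1902) thirteenth problem. An ordinary count proves the first part. For the second we use demands that are very flat at one point, and give total sales a higher weight in the count.

*Proof of Theorem 1.* Lemmas 1 and 2 give the upper bounds and the stated form of the games. Proposition 1 shows that both classes need three groups. Proposition 2(2) shows that the class of all systems needs $n$. By Proposition 2(1), for $n\ge3$ there are arbitrarily small polynomial perturbations of $\Lambda$ that need $n-1$ groups near $0$. On the open unit ball, small enough perturbations are still systems of substitutes. ∎

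Theorem 1 allows nonlinear network effects. A linear game has locally affine demand along a regular selection, so affine systems are the natural target for linear games.

**Theorem 2.** *Let $n\ge2$. Every affine demand system is generated on every $K$ by a linear game with $n+1$ groups whose matrix has positive entries, and $\min_if_i(m)$ can be made as large as desired. The affine systems generated on some $K$ by a linear game with fewer than $n$ groups form a Lebesgue null set.*

The proof is in Appendix C. We close the section by returning to the pricing stage.

**Corollary 1.** *Let $D$ be a demand system, and let $p^*\in\mathbb R^n_{>0}$ represent an interior point of $K$. Suppose that, under $D$, no firm gains from a unilateral deviation to a nonnegative price that keeps the price vector in $K$. Then the game of Theorem 1 can be chosen so that $p^*$ is the price vector of a subgame-perfect equilibrium whose demand equals $D$ on all of $K$. For affine $D$, the same holds for the linear game of Theorem 2. In both cases every firm earns a positive profit.*

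*Proof.* Choose the game with $\min_if_i(m)\geq\max_jp^{*j}$, and use the generating selection on $K$. If firm $j$ alone deviates and prices leave $K$, send all consumers to one firm $l\ne j$. This is a consumer equilibrium, since firm $l$ gives $f_i(m)-p^{*l}\ge0$ and an empty firm gives at most $0$. The deviating firm earns nothing. At all remaining prices, send all consumers to a cheapest firm, which is also an equilibrium. ∎

Deterring distant deviations by a loss of customers is the device used by Soeiro and Pinto (2023). When $D$ is defined on all of $V$, the set $K$ may be an arbitrarily large ball. The device is then needed only against arbitrarily large price increases.

## 3 Discussion

What can prices and sales reveal? By Theorem 1, knowledge of a smooth demand system on a compact range of prices cannot show that the products differ. The same demand arises with identical products and with consumers whose utility functions are as close to each other as we like.

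A bound on the number of groups can be tested, however, and already from first derivatives. The following test is in the spirit of Diewert's (1977) restrictions.

**Proposition 3.** *Suppose a game with $g$ groups generates $D$ near $p$. For any disjoint sets of firms $J$ and $L$, the matrix $(\partial D^j/\partial p^l)_{j\in J,\,l\in L}$ has rank at most $g$.*

*Proof.* Consider the rows of the Jacobian of (1) indexed by $(i,j)\in S$ with $j\in J$. They are independent, and they involve only the corresponding unknowns $x_i^j$ and the $g$ unknowns $u_i$. Their common kernel in these unknowns therefore has dimension $g$. The response to any change of the prices in $L$ lies in this kernel, and the change in $(D^j)_{j\in J}$ is a linear function of that response. ∎

For example, take Hotelling's line with quadratic transport costs and $n$ active firms at distinct locations, numbered from left to right. Cross-price effects are nonzero exactly between neighbors. Let $h=\lfloor n/2\rfloor$, $J=\{1,3,\dots,2h-1\}$ and $L=\{2,4,\dots,2h\}$. The matrix is triangular with nonzero diagonal, so this demand needs at least $\lfloor n/2\rfloor$ groups.

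Two qualifications apply to the constructions. First, they concern selections. The consumer equilibria are locally unique, but others exist, and we make no claim of dynamic stability. Second, the game depends on $K$ and uses small groups with large influence per member. Some smallness is unavoidable when $K$ is large. The first step in the proof of Proposition 1 holds for any number of groups: if a firm has share above $1-\delta$ and is cheaper than an active rival, then some group has mass below $2\delta$.

### 3.1 Illustrative example 1 (Logit)

Particular systems may need far fewer groups than the worst case. Logit demand, in which rivals' prices act through a single aggregator (see Fally, 2022), needs only two for any $n$. Let
$$y(x)=d(x)+x_1/\varepsilon,\qquad f_0=y,\qquad f_1=y+\tau(y+\log d),$$
where the logarithm is modified below the range of $\Lambda$ on $K$ so that it is smooth and vanishes at $0$. Take
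$$x_1^j=\varepsilon(R+p^j-\Lambda^j),\qquad x_0^j=\Lambda^j-x_1^j,$$
with $R$ large, then $\varepsilon$ small, then $\tau>0$ small.

We have $y(x^j)=R+p^j$, and $p^j+\log\Lambda^j$ does not depend on $j$. So both groups are indifferent among all firms. For regularity, the variations of $y(x^j)$ are equal and sum to zero, so they vanish. The variations of $d(x^j)$ are then proportional to $\Lambda^j$ and sum to zero, so they vanish too.

The example also shows why Definition 2 requires regularity. At $\tau=0$ the same formulas work with any demand system in place of $\Lambda$, but only because the equilibria form a continuum and the game leaves demand undetermined.

### 3.2 Illustrative example 2 (Numeric)

Consider Hotelling's duopoly with transport cost 5 and a quality advantage of 3 for firm 1. With $q=p^1-p^2$, demand is $D^1=0.8-q/10$, and equilibrium prices are $(6,4)$. Now take identical firms and the linear game
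$$M=\begin{pmatrix}5&45&15\\2&30&18\\1&1&100\end{pmatrix},\qquad m=(0.7,\;0.2,\;0.1).$$
For $-0.4<q<5.2$, let
$$x^1-x^2=\Big(0.6-\frac q4,\;\frac{q-2}{20},\;0.1\Big).$$
Then $M(x^1-x^2)=(q,\;q,\;10.5-q/5)$. The first two groups split and are indifferent. The third buys from firm 1 and strictly prefers it. The equilibrium is regular because $5\cdot30-45\cdot2\ne0$, and firm 1 sells exactly $0.8-q/10$.

All entries of $Mm=(14,\,9.2,\,10.9)$ exceed 6. The proof of Corollary 1 therefore makes $(6,4)$ a subgame-perfect outcome. Firm 1 charges more and sells more with the same product.

## 4 Concluding remark

Two groups are enough to reverse Bertrand's conclusion. To reproduce every smooth system of substitutes on compact sets of prices, one needs three groups for up to four firms, and one more group for each further firm. For linear network effects our bounds differ by one, and we leave open whether $n$ groups generate every affine system when $n\ge3$.

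## Appendix A. A frame of size $n-2$ for substitutes

Let $n\ge4$ and $k=(n-3)/2>0$. Here we regard $V$ as $\mathbb R^n/\mathbb R\mathbf 1$. We save one group by letting each firm's own sales record one direction of the price vector.

**Directions.** With $e_1,\dots,e_n$ the standard basis, let
$$a_j=e_j\quad(j\le n-2),\qquad a_{n-1}=(k+1)e_n-ke_{n-1},\qquad a_n=(k+1)e_{n-1}-ke_n.$$
These vectors form a basis of $\mathbb R^n$ and sum to $\mathbf 1$. So their only linear relation in $V$, up to scale, is $\sum_ja_j=0$. For substitutes, $\nabla D^j\cdot a_j$ is negative throughout $\Omega$ when $j\le n-2$, and positive throughout $\Omega$ when $j\ge n-1$.

Let $c=(1,\dots,1,-k,-k)$, whose entries sum to one. The functionals $\ell_j(p)=p^j-c\cdot p$ are well defined on $V$. We have $\ell_j(a_j)=0$ for all $j$: the $j$th entry of $a_j$ and $c\cdot a_j$ both equal $1$ when $j\le n-2$, and both equal $-k$ otherwise.

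**The maps $Y_j$.** Since $n-2\ge2$, there is $w\in\mathbb R^{n-2}$ with no zero entry, $\sum_jw_j=0$ and $\sum_jw_j^2=2$. Put $\psi=(w,1,-1)$, so that $\psi\cdot\mathbf 1=0$, and put $\lambda_j=\psi\cdot a_j$. Then
$$\lambda=(w,\;-(n-2),\;n-2).$$
Its entries are nonzero and sum to zero. Let $W=\{p\in V:\psi\cdot p=0\}$, which has dimension $n-2$. Define $Y_j:V\to W$ by
$$Y_jp=\lambda_jp-(\psi\cdot p)\,a_j.$$
Then $\ker Y_j=\mathbb Ra_j$ and $\sum_jY_j=0$, which is (F1).

**The vectors $b_j$.** Let $b_j$ be the restriction of $\ell_j/\lambda_j$ to $W$. Then $b_j(Y_jp)=\ell_j(p)$, so $b_j(Y_jp)-p^j$ does not depend on $j$.

The vector $z=(w,-1,1)$ has $\psi\cdot z=0$ and $c\cdot z=0$. Thus $z\in W$ and $b_j(z)=z^j/\lambda_j>0$ for every $j$. Identify $W$ with $\mathbb R^{n-2}$ through a basis of vectors close to $z$. In these coordinates every $b_j$ has positive entries.

**The maps $H^j$.** The derivative of $s^j=(D^j,Y_j)$ is invertible, because $\nabla D^j\cdot a_j\ne0$. The map $s^j$ is also injective, because $\Omega$ is convex and $D^j$ is strictly monotone along $a_j$. So it is a diffeomorphism onto an open set. Let $H^j=Y_1\circ(s^j)^{-1}$. Then $H^j(s^j(p))=Y_1p$, which completes (F2).

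**Condition (F3).** Write $(\theta_j,\eta_j)=(\nabla D^j\cdot\zeta_j,\,Y_j\zeta_j)$ with $\zeta_j\in V$. By hypothesis $Y_1\zeta_j$ does not depend on $j$. So $\zeta_j=\zeta+t_ja_1$, where $\zeta=\zeta_2$ and $t_2=0$. Then
$$0=\sum_jY_j\zeta_j=\Big(\sum_jt_j\lambda_j\Big)a_1-\lambda_1\sum_jt_ja_j.$$
In this relation the coefficient of $a_2$ is zero, so all coefficients are zero. Hence $t_3=\dots=t_n=0$. Next, $0=\sum_j\theta_j=t_1\nabla D^1\cdot a_1$ gives $t_1=0$. Finally, $b_j(\eta_j)=\ell_j(\zeta)$ does not depend on $j$, so $\zeta=0$ in $V$. ∎

## Appendix B. Proof of Proposition 2

Let $N=n-1$. For $1\le k\le s$, let $\mathcal P_{k,s}$ be the space of polynomial maps $V\to V$ whose monomials have degrees between $k$ and $s$. Let $E(g,k,s)$ be the number of pairs $(\beta,\alpha)\in\mathbb Z_{\geq0}\times\mathbb Z_{\geq0}^{g-1}$ with $1\le k\beta+|\alpha|\le s$.

**Claim.** *Suppose $ngE(g,k,s)<\dim\mathcal P_{k,s}$. Then there is a null set of $\mathcal P_{k,s}$ that contains every $Q\in\mathcal P_{k,s}$ for which some game with $g$ groups generates, near some $p^\circ$, a system with*
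$$D(p^\circ+p)=D(p^\circ)+Q(p)+O(|p|^{s+1}).$$

*Proof.* Near $p^\circ$ the selection is smooth and has a fixed support $S$. Put
$$z^j(p)=x^j(p^\circ+p)-x^j(p^\circ),\qquad\omega(p)=u(p^\circ+p)-u(p^\circ).$$
Then $z^j(p)=O(|p|)$ and $d(z^j(p))=O(|p|^k)$.

Expand $z\mapsto f_i(x^j(p^\circ)+z)-f_i(x^j(p^\circ))$ in the linear coordinates $(d(z),z_1,\dots,z_{g-1})$. Let $P_i^j$ be the sum of the Taylor terms in $d^\beta z_1^{\alpha_1}\cdots z_{g-1}^{\alpha_{g-1}}$ with $k\beta+|\alpha|\le s$. It contains all linear terms, since $k\le s$. At $z=z^j(p)$, the discarded terms and the remainder are $O(|p|^{s+1})$.

Consider the polynomial map
$$\Phi(z,\omega)=\Big(\big(P_i^j(z^j)-\omega_i\big)_{(i,j)\in S},\;\sum_jz^j\Big),$$
defined for $z$ vanishing off $S$. Its derivative at zero is the Jacobian of (1), so it has a smooth local inverse. Let $\iota(p)=((p^j)_{(i,j)\in S},\,0)$. By (1), $\Phi(z(p),\omega(p))=\iota(p)+O(|p|^{s+1})$, and therefore
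$$(z(p),\omega(p))=\Phi^{-1}(\iota(p))+O(|p|^{s+1}).$$

The Taylor coefficients of $\Phi^{-1}$ at zero are smooth functions of the $ngE(g,k,s)$ coefficients of the $P_i^j$, on the open set where the derivative of $\Phi$ at zero is invertible. The polynomial $Q$ consists of the terms of degrees $k$ to $s$ of $(d(z^j(p)))_j$. So $Q$ lies in the image of a smooth map, determined by $S$, from an open subset of $\mathbb R^{ngE(g,k,s)}$ to $\mathcal P_{k,s}$. That image is null, because the domain has lower dimension. There are finitely many supports $S$. ∎

For fixed $g$ and $k$, as $s\to\infty$,
$$E(g,k,s)\sim\frac{s^g}{k\,g!},\qquad\dim\mathcal P_{k,s}=N\left[\binom{s+N}{N}-\binom{k-1+N}{N}\right]\sim\frac{Ns^N}{N!}.$$
If $g<N$, the hypothesis of the Claim holds for every fixed $k$ and all large $s$. Taking $k=1$ proves part 1.

If $g=N$, the ratio $ngE(g,k,s)/\dim\mathcal P_{k,s}$ tends to $n/k$. So with $k=n+1$ and $s$ large, the hypothesis holds for every $g\le N$. Choose $Q\in\mathcal P_{n+1,s}$ outside the corresponding null sets. On a small ball around $0$, the map $D=\frac1n\mathbf 1+Q$ is a demand system, and it proves part 2. ∎

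## Appendix C. Proof of Theorem 2

Let $N=n-1$.

**Lower bound.** In a linear game, (1) is a linear system. For each support, on the open set of $(M,m)$ where this system is invertible, demand is an affine function of $p$ whose coefficients are smooth in $(M,m)$. These parameters have dimension $g^2+g-1$. Affine maps from $V$ to $\{D:\sum_jD^j=1\}$ have dimension $N^2+N$. For $g\le N$ the generated systems therefore lie in a finite union of null sets.

**Setup of the construction.** Assume first $n\ge3$. For $j\le N$, write $q_j=p^j-p^n$ and $\Delta_j=D^j-D^n$. Then $\Delta=\Delta^0+Gq$ for some $N\times N$ matrix $G$. Fix $\nu>0$ with $I-\nu G$ invertible.

The groups are $0,1,\dots,n$. On clienteles we use the linear coordinates
$$d=d(x),\qquad z_l=x_l/\varepsilon\quad(1\le l\le N),\qquad t=x_n/\varepsilon,$$
and we write $Z=\sum_lz_l$. We take
$$f_0=\nu d+Z+t,\qquad f_i=f_0+\tau h_i\quad(1\le i\le n),$$
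with linear forms $h_i$ given below. The coefficients of $f_0$ in $x$ are positive, so all entries of $M$ are positive for small $\tau>0$. Once group 0 is indifferent among all firms, group $i$ ranks the firms by $h_i(x^j)$.

**The selection.** Group 0 will buy from all firms. Group $l\in\{1,\dots,N\}$ will buy from firms $l$ and $n$. Group $n$ will buy from firms $1,\dots,N$. In the coordinates $(d,z,t)$, set
$$x^j=(D^j,\;a_je_j,\;T+a_j-\bar a)\quad(j\le N),\qquad x^n=(D^n,\;\mu-a,\;0).$$
Here $a=a(p)\in\mathbb R^N$ has mean $\bar a$, while $\mu\in\mathbb R^N$ and $T$ are constants. The sum of the clienteles does not depend on $p$.

Let $(Aa)_j=2a_j+(N-1)\bar a$. The matrix $A$ is invertible and $A\mathbf 1=n\mathbf 1$. For a large constant $U$, define $a(p)$ by
$$Aa=U\mathbf 1+q-\nu\Delta,$$
and require
$$\sum_k\mu_k-T=U.\tag{2}$$
Then $f_0(x^j)-f_0(x^n)=\nu\Delta_j+(Aa)_j-U=q_j$, so group 0 is indifferent. Moreover, $a_j=U/n+O(1)$ as $U\to\infty$, uniformly on $K$.

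**The other groups.** Put $B=-G(I-\nu G)^{-1}A$. Then $\kappa=\Delta+Ba$ does not depend on $p$. Let $\beta$ be the matrix $B$ with its diagonal halved. For a parameter $\gamma$, define
$$h_n=t-Z,\qquad h_l=nz_l-2Z-2Nt+\gamma\Big(d+\sum_k\beta_{lk}z_k\Big)\quad(1\le l\le N).$$
Substitution gives, for $j,l\le N$,
$$h_n(x^j)=T-\bar a,\qquad h_n(x^j)-h_n(x^n)=2T+U-n\bar a,\tag{3}$$
$$h_l(x^l)-h_l(x^n)=2\sum_k\mu_k-n\mu_l-2NT+\gamma(\kappa-\beta\mu)_l.\tag{4}$$
When $\gamma=0$ and $j\ne l$, it also gives
$$h_l(x^l)-h_l(x^j)=n(2a_j-a_l).\tag{5}$$

We choose $(\mu,T)$ to satisfy (2) and to make (4) vanish for every $l$. These are $N+1$ linear equations that do not involve $p$. At $\gamma=0$ they have the unique solution
$$\mu_l=\mu^*=\frac{U}{N-\frac{n-2}{2N}},\qquad T=\frac{n-2}{2N}\,\mu^*.$$
Here $\mu^*>U/N$, and $T$ is a positive multiple of $U$. Fix $U$ so large that, throughout $K$, we have $0<a_j<\mu^*$ and $T+a_j-\bar a>0$, and the differences in (3) and (5) are positive.

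For small $\gamma\neq0$ the equations have a nearby solution, and these strict inequalities persist on $K$. Fix such a $\gamma$. Next choose $\varepsilon$ so small that group 0 has positive mass at every firm, and finally choose $\tau$ small. Every group is now indifferent among the firms it uses, and strictly prefers them to the others. Also $f_0(m)>U$, so $f_i(m)>U$ for small $\tau$, and $U$ can be as large as desired.

**Regularity.** A variation that respects the support and the masses has the form $(\theta_j,\alpha_je_j,\sigma_j)$ at firm $j\le N$ and $(\theta_n,-\alpha,0)$ at firm $n$, with $\sum_j\theta_j=0$ and $\sum_j\sigma_j=0$. Suppose it comes from a vector in the kernel of the Jacobian of (1). Let $\theta'=(\theta_j-\theta_n)_{j\le N}$.

The equations of group $n$ make $\sigma_j-\alpha_j$ independent of $j$, so $\sigma_j=\alpha_j-\bar\alpha$. The equations of group 0 then give $\nu\theta'+A\alpha=0$. In the equations of groups $1,\dots,N$, the terms without $\gamma$ cancel as in (4), leaving $\theta'+B\alpha=0$. Hence
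$$0=\theta'+\nu G(I-\nu G)^{-1}\theta'=(I-\nu G)^{-1}\theta'.$$
So $\theta'=0$, and then $\theta$, $\alpha$ and $\sigma$ all vanish.

**Two firms.** For $n=2$, keep the selection, $f_0$, $\kappa$ and $\beta$. Take $T=1$ and $\mu=U+1$, which satisfy (2). Replace the forms by
$$h_2=t,\qquad h_1=d+\beta z_1+(\beta\mu-\kappa)\,t.$$
Group 2 strictly prefers firm 1, and $h_1(x^1)=h_1(x^2)$. For large $U$ we have $0<a<\mu$, and $\varepsilon$ and $\tau$ are chosen as before. In the regularity argument $\sigma=0$, and the same two equations for $\theta'$ and $\alpha$ hold. ∎
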